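# When Escaping Saddle Points Is Not Enough: A Phase Transition in Minimax Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax algorithms that escape saddle points are motivated by problems such as matrix sensing, where every local minimum is global. We ask whether this property survives the inner maximization. We study Gaussian matrix sensing in dimension $d$ with factor width $r$, where an adversary reweights the $n$ samples at a quadratic penalty of strength $\mu$. Up to factors polynomial in $r\log n$, the landscape has a threshold at $\mu=d$. Above it, and with enough samples, every local minimum is global. Below it, with high probability, there are at least $2^{(1/2-\varepsilon)dr}$ separated spurious basins. No polynomial number of samples removes them, and for fixed $r$ and $n/d$ their width and depth do not shrink with $d$. We also prove that conditional value at risk, at any fixed level up to 10%, creates exponentially many such basins. The main tool is a second moment inequality obtained by a nonlinear change of Gaussian variables.

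## 1 Introduction

Minimax formulations make a learning problem robust by letting an adversary choose the weights of the data. We consider

$$\min_{U\in\mathbb R^{d\times r}}\Phi(U):=\sup_{y\in\Delta_n}\Big\{\frac12\sum_{i=1}^n y_iR_i(U)^2-\Omega(y)\Big\},\qquad R_i(U)=\langle A_i,UU^\top-M\rangle. \tag{1}$$

Here $\Delta_n$ is the simplex, $M$ is an unknown low-rank matrix, and $\Omega$ restrains the adversary. With $y$ fixed at $\mathbf 1/n$ this is least-squares matrix sensing, which has no spurious local minimum given $Cdr$ Gaussian samples (Bhojanapalli et al. (2016); Ge et al. (2017)).

### 1.1 Penalized Adversaries

The choice $\Omega(y)=\frac\mu2|y-\mathbf 1/n|^2$ with $\mu>0$ makes (1) nonconvex-strongly-concave. We denote its objective by $\Phi_\mu$. Several algorithms seek second-order stationary points of such value functions (Luo et al. (2022); Huang et al. (2022)).

Our starting point is the paper that introduced PRGDA (Anonymous). It tests its algorithm on $\Phi_\mu$ with $r=3$, $n=20d$ and constant $\mu$, and it identifies local with global minima by appeal to the least-squares theory. That identification is what would turn a saddle-escape guarantee into a solution of the problem. It needs proof, because maximizing over $y$ adds positive curvature in $U$. We determine, up to factors polynomial in $r\log n$, when it is true.

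### 1.2 Constrained Adversaries

Another standard choice sets $\Omega(y)=0$ if $\max_i y_i\le 1/(\alpha n)$ and $\Omega(y)=\infty$ otherwise. The objective is then the conditional value at risk (CVaR), the mean of the worst $\alpha$ fraction of the losses (Rockafellar & Uryasev (2000); Levy et al. (2020)). This adversary must spread its weight over a constant fraction of the data. It still destroys the benign landscape.

**Table 1:** Landscapes with Gaussian measurements and fixed width.

| Objective | Reference | Regime | Spurious minima | Probability |
|---|---|---|---|---|
| Least squares | Ge et al. (2017) | $n\ge Cd$ | none | $\to1$ |
| $\ell_1$ phase retrieval | Wang et al. (2026) | fixed $d\ge4$, $n\to\infty$ | at least one | $>0.136$ |
| $\Phi_\mu$ | Theorem 1 | $\mu\le d/\mathrm{polylog}\,n$ | $2^{(1/2-\varepsilon)dr}$ | $\to1$ |
| $\Phi_\mu$ | Theorem 2 | $\mu,n\ge d\,\mathrm{polylog}\,n$ | none | $\to1$ |
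| CVaR, $\alpha\le0.1$ | Theorem 3 | $5dr\le n\le d^{1+c}$ | $e^{dr/25}$ | $\to1$ |

### 1.3 Contributions

- We prove that every sufficiently strong adversary creates exponentially many spurious basins. The result allows $n$ up to $\exp(d^c)$ and overparameterization up to $r=d^c$.
- We prove a converse for $\Phi_\mu$, which locates the threshold at $\mu=d$.
- We show that CVaR at fixed levels such as 5% or 10% has exponentially many spurious basins, however large the fixed ratio $n/d$.

## 2 Related Work

### 2.1 Landscapes of Low-Rank Recovery

Benign landscape theorems for general convex losses assume a small restricted condition number (Zhu et al. (2017)), which reweighting need not preserve. Yalçın et al. (2022) design instances with exponentially many spurious minima. Ma & Fattahi (2023) study whether the true solutions are local minima of the $\ell_1$ loss.

The closest work is Wang et al. (2026). For $\ell_1$ phase retrieval in fixed dimension, they use a second moment argument to obtain a spurious minimum with probability above $0.136$. They conjecture a similar phenomenon for other nonsmooth low-rank formulations, and leave growing dimension open. Our results concern growing dimension, give quantitative barriers, and include differentiable objectives.

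### 2.2 Counting Minima of Random Functions

For empirical risks, Maillard et al. (2020) and Asgari et al. (2025) study expected numbers of critical points. The former also predict typical numbers by the nonrigorous replica method. Subag (2017) proved second moment results for spherical spin glasses.

We borrow three ideas. Combining a weak second moment bound with concentration is due to Frieze (1990). Our residual law is modelled on the proximal description of high-dimensional regression (El Karoui et al. (2013)). The picture of contacts in force balance comes from jamming (Franz & Parisi (2016)).

## 3 Preliminary

We write $|\cdot|$ for Euclidean and Frobenius norms and for cardinality, and $\|\cdot\|$ for the operator norm. Let $\mathcal A(B)=(\langle A_i,B\rangle)_i$ and $\mathcal A^*y=\sum_i y_iA_i$. The letter $N$ denotes a standard normal variable.

**Assumption 1.** The $A_i$ are independent standard Gaussian vectors in the space $\mathbb S^d$ of symmetric matrices. The matrix $M$ is fixed and positive semidefinite, with rank at most $r$ and $|M|=1$.

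Matrices with independent $N(0,1)$ entries give the same problem, since only their symmetric parts matter.

**Assumption 2.** $\Omega:\Delta_n\to[0,\infty]$ and $\Omega(\mathbf 1/n)=0$.

Then $\Phi$ is continuous. For $n\ge2dr$, the map $\mathcal A$ almost surely annihilates no nonzero symmetric matrix of rank at most $2r$. So the global minimizers are exactly the solutions of $UU^\top=M$.

**Definition 1.** A *$\delta$-trap* is a set $\{U:|UU^\top-Z|\le2\rho\}$, with $\rho\ge\delta$, such that:

1. Every point in it satisfies $|UU^\top-M|>|M|$.
2. Some $U_0$ with $|U_0U_0^\top-Z|<\rho$ satisfies $\Phi(U)\ge\Phi(U_0)+\delta$ whenever $\rho\le|UU^\top-Z|\le2\rho$.

Minimizing $\Phi$ over a trap gives a local minimum that estimates $M$ worse than the zero matrix does.

Let $\mathcal M$ be the set of positive semidefinite matrices of rank at most $r$. Let $\mathcal X$ be the set of matrices $X=P/\sqrt r$ with $P$ an orthogonal projector of rank $r$, equipped with its uniform probability measure. Put

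$$T_X=\{B\in\mathbb S^d:P^\perp BP^\perp=0\},\qquad T_X^0=T_X\cap X^\perp,\qquad m=\dim T^0_X=dr-\tbinom r2-1 .$$

Orthogonal projections in $\mathbb S^d$ are denoted by $\Pi$. If $Y\in\mathcal M$ and $|Y-X|\le1/(2\sqrt r)$, the block identity $Y_{22}=Y_{21}Y_{11}^{-1}Y_{12}$ gives

$$Y-X=B+B^\perp,\qquad B\in T_X,\quad \operatorname{rank}B^\perp\le r,\quad |B^\perp|\le\sqrt r\,|Y-X|^2. \tag{2}$$

## 4 Proposed Construction of Traps

We look for points where slightly more than $dr$ residuals have almost the same magnitude, and where the weighted gradients balance. We call these residuals *contacts*. They outnumber the parameters, so every displacement separates many of them, and the adversary profits at first order.

**Parameters.** Case I treats strong adversaries (Theorem 1), with $\eta=c(\varepsilon)/(r\log(n/d))$. Case II treats CVaR (Theorem 3), with $\eta=c(\alpha)d/n$. In Case II all constants may depend on $\alpha$. We take $\eta$ sufficiently small and $d\ge\eta^{-C_0}$ with $C_0$ sufficiently large, as the hypotheses of the theorems permit. Set

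$$\ell=\eta^{15},\qquad\lambda=\eta^{40},\qquad p=r(d-2r),\qquad K=(1+\eta)p\le0.21n .$$

**The residual law.** Let $\chi$ be the odd function with $\chi(x)=\min\{(x-a)_+,\gamma x\}$ for $x\ge0$. Put $a'=a/(1-\gamma)$ and require $\mathbb P(a<|N|<a')=K/n$. In Case I take $\gamma=1$, so that $a'=\infty$. In Case II also require

$$\mathbb E\,v(N)=\alpha,\qquad v(x)=\min\{1,(|x|-a)_+/(a'-a)\}.$$

Define

$$D=n\mathbb E\chi'(N),\quad \tau^2=\frac{\mathbb E\chi(N)^2}{\mathbb E\chi'(N)},\quad s=\frac\tau{\sqrt{1-\tau^2}},\quad\bar a=\frac a\tau,\quad\bar z=\frac{a'-a}\tau .$$

For $b,\xi\in\mathbb R^n$ put

$$x=\tau\xi-\sqrt{1-\tau^2}\,b,\quad\zeta=\frac{\chi(x)}\tau,\quad\nu=\frac\zeta{|\zeta|},\quad e^0=\frac{x-\chi(x)}\tau,\quad g=\xi-(1-\lambda)\zeta .$$

Thus $g-b/s=e^0+\lambda\zeta$. The vector $se^0$ is the ideal residual, and $\zeta$ is proportional to the weighted residual. The contacts are $S=\{i:a<|x_i|<a'\}$, and on them $e^0_i=\bar a\operatorname{sign}\zeta_i$. Let

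$$S_+=\{i:|x_i|\ge a'\},\qquad S_0=\{i\in S:\eta^2\le|\zeta_i|\le\bar z-\eta^2\}.$$

Call $I\subset S_0$ *admissible* if $|S_0\setminus I|\le\eta^3K$, and write $L_I=\operatorname{span}(\zeta_I,e^0_I)$.

For fixed $b$ and $u\in(0,1]$, the map $\Psi_u(\xi)=\xi-(1-u)\zeta$ is a piecewise affine bijection. Its Jacobian is

$$J_u=u^{|S|}\,(1-\gamma(1-u))^{|S_+|}.$$

In particular, $g=\Psi_\lambda(\xi)$ determines all the objects above.

**The weight.** We first work with a copy $\mathcal G$ of $\mathcal A$ that is independent of $b$. Fix $b$ and draw $\xi$ from the standard Gaussian law conditioned on the event $\mathcal E$ of Lemma 1. Let $\omega$ be the density of $g$ with respect to the standard Gaussian law. For $X\in\mathcal X$, compute $\nu$ from $g=\mathcal G(X)$ and set

$$F_X=\omega(\mathcal G(X))\,(1+K)^{m/2}\exp\Big(-\frac K2\big|\Pi_{T^0_X}\mathcal G^*\nu\big|^2\Big). \tag{3}$$

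Since $\mathcal G(X)$ is independent of $\mathcal G|_{T^0_X}$, we have $\mathbb EF_X=1$. The weight selects points with the prescribed residuals and balanced gradients. We bound its second moment, show that the selected points produce traps even after the data are perturbed, and then insert the signal $M$ as such a perturbation.

## 5 Landscape Analysis

Assumptions 1 and 2 are in force. The proofs are in the Appendix.

### 5.1 Main Theorems for Penalized Adversaries

**Theorem 1.** *For each $\varepsilon\in(0,1/2)$ there are $c,C,d_0>0$ with the following property. Let $d\ge d_0$, $n\ge5dr$ and $\Lambda:=r\log(n/d)\le d^c$, and put $\delta=c\Lambda^{-C}$. With probability at least $1-e^{-\delta d}$, the objective $\Phi$ has at least $2^{(1/2-\varepsilon)dr}$ disjoint $\delta$-traps, simultaneously for all $\Omega$ such that*

$$\Omega(\mathbf 1_I/|I|)\le\delta\quad\text{whenever }|I|=\lceil\delta d\rceil .$$

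*This includes $\Phi_\mu$ for every $0\le\mu\le\delta^2d$.*

**Theorem 2.** *There are absolute constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, $r\log n\le d^c$ and $\min\{\mu,n\}\ge d(r\log n)^C$. With probability at least $1-1/n$, every critical point of $\Phi_\mu$ with $UU^\top\ne M$ has a direction of strict second-order decrease. In particular, every local minimum is global.*

Normalizing $M$ replaces $\mu$ by $\mu/|M|^2$. So for large $d$ the minimax test problem of the PRGDA paper falls under Theorem 1, with $\delta$ independent of $d$. A method started at the point $U_0$ of a trap can leave only by raising the objective by a constant, or by moving $UU^\top$ a constant distance in one step.

### 5.2 Main Theorem for Constrained Adversaries

**Theorem 3.** *For each $\alpha\in(0,0.1]$ there are $c,C,d_0>0$ with the following property. Let $d\ge d_0$ and $5dr\le n\le d^{1+c}$, and put $\delta=c(d/n)^C$. With probability at least $1-e^{-\delta d}$, the CVaR objective at level $\alpha$ has at least $e^{dr/25}$ disjoint $\delta$-traps.*

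## 6 Conclusion

Robust matrix sensing keeps the landscape of least squares when the quadratic penalty exceeds the dimension, and loses it when the penalty is smaller, up to factors polynomial in $r\log n$. In the second regime, even exact local minimality does not certify recovery. Our results are asymptotic, and they do not say that a randomly initialized method enters a trap. The exact logarithmic factors and the largest CVaR level that creates traps remain open.

## A Proof of Theorems 1 and 3

Put $\sigma=0$ in Case I and $\sigma=0.3$ in Case II, and let $\Sigma=\frac12\log2-\sigma-\sqrt\eta$. Define the norm $\|f\|_\star=K^{-1/2}\max_{|I|\le2K}|f_I|$, and note that $|f|\le\sqrt n\|f\|_\star$. By Proposition 3, with probability at least $1-e^{-K}$,

$$\|\mathcal G(B)\|_\star\le|B|/\eta\quad\text{whenever }\operatorname{rank}B\le2r. \tag{U}$$

### A.1 First Moment

**Lemma 1.** *The parameters of Section 4 exist and satisfy $a\ge1$, $\eta\le\tau^2\le1-c$ and $K\le D\le1.3K$. For independent standard Gaussian $b,\xi$, the following event $\mathcal E$ has probability at least $3/4$.*

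1. *Each of $|S|-K$, $|\zeta|^2-D$ and $\langle\xi,\zeta\rangle-D$ has absolute value at most $K^{2/3}$. Also $\sum\zeta_i^4\le K/\eta$ and $|S\setminus S_0|\le\eta K/10$.*
2. *$\operatorname{dist}(g_I,L_I)\ge\eta\sqrt K$ for every admissible $I$.*
3. *In Case II, $|S_+|\log(a'/a)\le0.3K$, $|\sum v(x_i)-\alpha n|\le n^{2/3}$ and $|x|^2\le2n$.*

*Proof.* In Case I, $1\le a\le\sqrt{2\log(n/K)}$. Given $|N|>a$, let $o=|N|-a$. The variable $ao$ has density proportional to $e^{-t-t^2/(2a^2)}$ on $t>0$. Gaussian integration by parts gives $\tau^2=\mathbb Eo^2=1-a\mathbb Eo$. Hence $\tau\asymp1/a$ and $\tau^2\le1-c$, and $o/\tau$ has bounded density and fourth moment.

In Case II, define $z_\alpha$ by $\mathbb P(|N|>z_\alpha)=\alpha$. Let $a'$ increase from $z_\alpha$ to infinity, with $a$ determined by the contact probability. Then $\mathbb P(|N|>a)\le0.31$, so $a\ge1$. The quantity $\mathbb Ev(N)$ starts at a value at least $\alpha$ and is at most $1/(a'-a)$. So it takes the value $\alpha$, at a point where $a\le z_\alpha$ and $a'\le a+1/\alpha$. It follows that $\tau^2\asymp\gamma\asymp a'-a\asymp K/n$. Also $\tau^2\le\gamma\le1-c$, because $\chi(x)^2\le\gamma x\chi(x)$.

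Let $\phi$ be the normal density. Since $t\phi(t)$ decreases on $[1,\infty)$, we have $K/n\ge2a'\phi(a')\log(a'/a)$. Since $a'\ge z_{0.1}=1.6448\ldots$,

$$\mathbb E|S_+|\log(a'/a)\le K\,\frac{\mathbb P(N>a')}{a'\phi(a')}\le0.295K .$$

As $\gamma\le\log(a'/a)$, this also gives $D\le1.3K$.

In both cases $\xi=\tau x+\sqrt{1-\tau^2}\,\xi'$, where $x,\xi'$ are independent standard Gaussian vectors. The sums $|S|$, $|\zeta|^2$ and $\langle\xi,\zeta\rangle$ have means $K,D,D$ and variances $O(K)$, and $\mathbb E\sum\zeta_i^4=O(K)$. Given $i\in S$, the density of $|\zeta_i|$ is at most $C/\sqrt\eta$, so $\mathbb E|S\setminus S_0|\le C\eta^{3/2}K$. The inequalities of Chebyshev and Markov give items 1 and 3.

For item 2, condition on $x$. The projection of $g_I$ on $L_I^\perp$ is Gaussian with covariance $(1-\tau^2)\mathrm{Id}$, in dimension at least $K/2$. Its norm is below $\eta\sqrt K$ with probability at most $e^{-K}$. There are at most $\exp(C\eta^3K\log(1/\eta))$ admissible sets. □

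With probability at least $1/2$, the vector $b$ satisfies $\mathbb P(\mathcal E\mid b)\ge1/2$. Fix such a $b$ until Lemma 5. On $\mathcal E$, change of variables gives

$$\omega(g)\le2J_\lambda^{-1}e^{(|g|^2-|\xi|^2)/2}\le J_\lambda^{-1}e^{-(1-\lambda^2)D/2+CK^{2/3}},\qquad|\langle\zeta,g\rangle-\lambda D|\le2K^{2/3}. \tag{4}$$

Concavity of the logarithm gives

$$-\log J_u\le(K+K^{2/3})\log(1/u)+\sigma K(1-u). \tag{5}$$

Call $X$ *good* if $\mathcal E$ holds for $g=\mathcal G(X)$ and:

- **(G1)** $|\Pi_{T^0_X}\mathcal G^*\nu|\le3$.
- **(G2)** $\operatorname{dist}(\mathcal G(B)_I,L_I)\ge\eta^3\sqrt K|B|$ for all $B\in T_X$ and all admissible $I$.
- **(G3)** $|\Pi_{T_X}\mathcal G^*y|\ge\sqrt K|y|/4$ for all $y$ with at most $\eta^2K$ nonzero entries.

**Lemma 2.** $\mathbb E[F_X\mathbf 1_{X\text{ good}}]\ge1/2$.

*Proof.* Work under the probability measure with density $F_X$, and condition on $g$. Then $\mathcal G|_{T^0_X}=(\mathrm{Id}-t\nu\nu^\top)\mathcal N$, where $t=1-(1+K)^{-1/2}$ and $\mathcal N$ is a standard Gaussian $n\times m$ matrix. The square of the quantity in (G1) has mean $m/(1+K)\le1$. So (G1) fails with probability at most $1/9$.

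For admissible $I$ we have $|I|-3\ge(1-\eta/5)K$, while $m\le(1-\eta/2)K$. Project the row submatrix $\mathcal N_I$ off $L_I+\mathbb Rg_I$. By Proposition 2, the least singular value of the result is at least $\eta\sqrt K/20$, except with probability $e^{-\eta^2K/200}$. This survives the union over $I$. Also $\|\mathcal N_S\|\le3\sqrt K$ with probability $1-o(1)$.

For $B=B_0+t'X$ with $B_0\in T^0_X$, the distance in (G2) is therefore at least

$$\sqrt K\max\{\eta|B_0|/20,\ \eta|t'|-3|B_0|\}\ge\eta^3\sqrt K|B| .$$

If $|I|\le\eta^2K$, then $|\nu_I|^4\le|I|\sum\nu_i^4\le2\eta$. So $|(\mathrm{Id}-t\nu\nu^\top)y|\ge|y|/2$ for $y\in\mathbb R^I$. On $\mathbb R^I+\mathbb R\nu$, the map $\mathcal N^\top$ has least singular value at least $\sqrt K/2$, except with probability $e^{-cK}$. There are at most $e^{C\eta K}$ supports, which proves (G3). □

### A.2 Second Moment

For $X,X'\in\mathcal X$, let $\rho_1,\dots,\rho_r$ be the squared cosines of the principal angles between their ranges. For almost every pair they are all below 1. Primes mark objects attached to $X'$. Define

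$$w=\frac K{1+K}\langle\nu,\nu'\rangle,\qquad k_j=\frac{\rho_j(1-w^2)}{1-\rho_j},\qquad\frac1H=\frac1r\sum_j\frac1{1+k_j/2}.$$

**Lemma 3.** *We have*

$$\mathbb E\iint F_XF_{X'}\le e^{K^{3/4}},\qquad\mathbb E\iint F_XF_{X'}\mathbf 1_{H\ge1/\eta}\le e^{K^{3/4}-(1-\sqrt\eta)\Sigma p}.$$

*Proof.* Fix $X,X'$. Choose orthonormal vectors $\theta_1,\dots,\theta_r,f_1,\dots,f_r$, with span $V$, so that the two ranges are spanned by the $\theta_j$ and by the $\theta_j'=\sqrt{\rho_j}\,\theta_j+\sqrt{1-\rho_j}\,f_j$. The vectors $g,g'$ depend only on the $V\times V$ block of $\mathcal G$.

*The off-diagonal block.* Condition on the $V\times V$ block. Let $f$ run through an orthonormal basis of $V^\perp$, and let $j\le r$. The $p$ pairs

$$\sqrt2\,\big(\theta_j^\top(\mathcal G^*\nu)f,\ \theta_j'^\top(\mathcal G^*\nu')f\big)$$

are independent Gaussian pairs with unit variances and correlation $\sqrt{\rho_j}\langle\nu,\nu'\rangle$. Integrating their factors in (3), together with $(1+K)^p$, gives

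$$\prod_j(1-\rho_jw^2)^{-(d-2r)/2}\le(2H-1)^{-p/2}\prod_j(1-\rho_j)^{-(d-2r)/2}. \tag{6}$$

Here we used $1-\rho_jw^2=(1-\rho_j)(1+k_j)$ and Jensen's inequality for the convex function $\log(2/t-1)$ on $(0,1]$.

What remains of $F_XF_{X'}$ is $(1+K)^{m-p}\omega(g)\omega(g')\Theta$, where $m-p\le2r^2$. The factor $\Theta$ is the product of the two exponentials in (3), with the projections restricted to the $V\times V$ block.

*Freezing two scalars.* Divide the range of $(w,|\zeta'|)$ into at most $K^7$ cells of side $K^{-3}$. Since $1-w^2\ge1/(1+K)$, on each cell $1-w^2$ varies by a factor at most $1+1/K$, and $w|\zeta'|$ varies by at most $1/K$. Fix a cell. From now on, evaluate $k_j$, $H$ and $t:=w|\zeta'|$ at one reference point of it. This changes (6) by a bounded factor.

*The change of variables.* Put $u=\max\{H^{-1/2},\lambda\}$, $\beta=u-\lambda$ and $c_j=\beta H/(\sqrt r(1+k_j/2))$. Define

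$$B_0=\sum_jc_jf_jf_j^\top,\qquad B_1=\sum_j\frac{c_j\sqrt{\rho_j}}{2\sqrt{1-\rho_j}}(\theta_jf_j^\top+f_j\theta_j^\top),\qquad B'=B_0+B_1 .$$

Direct computation gives

$$B_1\in T^0_X,\quad B'\in T_{X'},\quad\langle B',X\rangle=0,\quad\langle B',X'\rangle=\beta,\quad\sum_jc_j^2(1+k_j/2)=\beta^2H\le1 .$$

View $\mathcal G$ as a vector in $\mathbb R^n\otimes\mathbb S^d$, and let $\Xi=\zeta'\otimes B'-t\,\nu\otimes B_1$. The map $\mathcal G\mapsto\mathcal G+\Xi$ fixes $g$. Given $g$, it sends $g'$ to $\Psi_u\Psi_\lambda^{-1}(g')$ plus a constant, and it translates the coordinates orthogonal to $X,X'$ by a function of $g'$. It is therefore a bijection with Jacobian $J_u'/J_\lambda'$. Hence

$$\mathbb E\Big[\frac{J_u'}{J_\lambda'}\,e^{-\langle\mathcal G,\Xi\rangle-|\Xi|^2/2}\ \Big|\ g\Big]=1. \tag{7}$$

Apply $-\frac K2|A|^2\le\langle A,B\rangle+|B|^2/(2K)$ to the two factors of $\Theta$, with $B=tB_1$ and $B=-|\zeta'|(B'-\beta X')$ respectively. This gives

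$$\log\Theta\le-\langle\mathcal G,\Xi\rangle-\tfrac12|\Xi|^2+\beta\langle\zeta',g'\rangle+\tfrac12q,$$

where, on the cell and on $\mathcal E$,

$$\begin{aligned}q&=|\Xi|^2+\frac{t^2|B_1|^2+|\zeta'|^2|B'|^2}K\\&=\Big(1+\frac1K\Big)\Big[|\zeta'|^2\big(|B_0|^2+(1-w^2)|B_1|^2\big)+(t-w|\zeta'|)^2|B_1|^2\Big]\\&\le D\beta^2H+CK^{2/3}.\end{aligned}$$

The choice of $u$ ensures $\lambda^2+2\beta\lambda+\beta^2H\le1$. Combining this with (4), (5), (7) and $\mathbb E\omega(g)=1$ yields

$$\mathbb E[\omega(g)\omega(g')\Theta\mathbf 1_{\rm cell}]\le\exp\big(K\log(1/u)+\sigma K(1-u)+CK^{2/3}\log(1/\lambda)\big).$$

*The exponent.* Multiply by $(2H-1)^{-p/2}\le u^p(2-u^2)^{-p/2}$. The main term of the exponent, divided by $p$, is

$$\eta\log(1/u)+(1+\eta)\sigma(1-u)-\tfrac12\log(2-u^2)\le-(1-u)\Sigma .$$

This follows from the chord bounds $\log(2-u^2)\ge(1-u)\log2$ and $\log(1/u)\le(1-u)\log(1/\lambda)/(1-\lambda)$.

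Sum over the cells, and integrate the last product in (6) by Proposition 4. This proves the first claim. For the second, keep only the cells that meet $\{H\ge1/\eta\}$ and choose their reference points in that set. Then $u\le\sqrt\eta$. □

**Lemma 4.** *Under (U), almost every pair of good points with $h:=|X-X'|\le10\ell$ has $H\ge1/\eta$.*

*Proof.* Suppose not. Then some $k_j<2/\eta$. Since $1-\rho_j\le rh^2/2$, we get $1-\langle\nu,\nu'\rangle^2\le2rh^2/\eta$. So the projection $t\zeta$ of $\zeta'$ on $\zeta$ satisfies

$$|\zeta'-t\zeta|\le\sqrt Kh/\eta,\qquad\big||t|-1\big|\le\eta^{10}.$$

Delete from $S_0$ the indices with $\big||\zeta_i'|-|\zeta_i|\big|\ge\eta^2$ or $|g_i'-g_i|\ge1$. By the last display and (U), the remaining set $I$ is admissible. Each $i\in I$ is a contact of $X'$, because $0<|\zeta'_i|<\bar z$. It has the same sign at both points, because opposite signs force $|g_i'-g_i|\ge2\bar a$.

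Hence $\mathcal G(X'-X)_I=\lambda(\zeta'-\zeta)_I$. Decomposing $X'-X$ by (2) gives

$$\operatorname{dist}(\mathcal G(B)_I,L_I)\le\sqrt K(\lambda h+\sqrt rh^2)/\eta,\qquad|B|\ge h/2 .$$

This contradicts (G2). □

**Lemma 5.** *With probability at least $e^{-2K^{3/4}}$ over $(\mathcal G,b)$, there are $2e^{(\Sigma-\sqrt\eta)p}$ good points with pairwise distances above $5\ell$.*

*Proof.* Let $Z=\int F_X\mathbf 1_{X\text{ good}}$. Lemmas 2 and 3 and the Paley–Zygmund inequality give $Z\ge1/4$ with probability at least $e^{-K^{3/4}}/16$. Except with probability $e^{-K}+e^{-2K^{3/4}}$, (U) holds and

$$Z':=\iint F_XF_{X'}\mathbf 1_{H\ge1/\eta}\le e^{3K^{3/4}-(1-\sqrt\eta)\Sigma p}.$$

Take a maximal $5\ell$-separated family of good points, of size $k$. Assigning each good point to its nearest member gives $k$ classes of diameter at most $10\ell$. Cauchy–Schwarz and Lemma 4 give $Z^2\le kZ'$. Finally, average over $b$. □

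### A.3 From Good Points to Traps

**Lemma 6.** *Let $X$ be good for some data $(\mathcal G,\tilde b)$, with associated vectors $\zeta,e^0$. Let $\mathcal A$ satisfy (U), and put $e(Y)=\mathcal A(Y-M/s)$. Suppose that*

$$\|e(X)-e^0\|_\star\le\eta^{38},\qquad\|(\mathcal A-\mathcal G)(B)\|_\star\le\eta^{38}|B|\quad(B\in T_X). \tag{8}$$

*Then item 2 of Definition 1 holds with $Z=sX$, $\rho=s\ell$ and any $\delta\le\eta^{90}$, for the objectives of Theorem 1 in Case I and of Theorem 3 in Case II.*

*Proof.* If $UU^\top=sY$, then $R(U)=se(Y)$. Take $Y\in\mathcal M$ with $\ell\le|Y-X|\le2\ell$, and put $\Delta=e(Y)-e^0$. By (2), (U) and (8),

$$\Delta=\mathcal G(B)+f,\qquad B\in T_X,\quad\ell/2\le|B|\le2\ell,\quad\|f\|_\star\le\eta^{28},\quad\|\Delta\|_\star\le3\eta^{14}.$$

By (G1) and (4), $|\langle\zeta,\mathcal G(B)\rangle|\le\lambda K$. In Case I the vector $\zeta$ is supported on $S$, and in Case II we have $n\le K/\eta$. In either case,

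$$|\langle\zeta,\Delta\rangle|\le\eta^{27}K. \tag{9}$$

Moreover, for every real $t$,

$$\big|\{i\in S_0:|\Delta_i-te^0_i|\ge\eta^{19}\}\big|>\eta^3K. \tag{10}$$

Otherwise, deleting these indices would leave an admissible set that violates (G2).

*Case I, the barrier.* By (10), $\sum|\zeta_i\Delta_i|\ge\eta^{24}K$. By (9), the positive terms $\zeta_i\Delta_i$ sum to at least $\eta^{24}K/3$. Let $I=\{i\in S:\operatorname{sign}(\zeta_i)\Delta_i\ge\eta^{25}\}$. Indices outside $I$ contribute at most $2\eta^{25}K$, so

$$\eta^{24}K/4\le|\zeta_I|\,|\Delta_S|\le(|I|K/\eta)^{1/4}\cdot3\eta^{14}\sqrt K .$$

Thus at least $\eta^{42}K$ entries of $e(Y)$ have magnitude at least $\bar a+\eta^{25}$.

*Case I, the interior point.* Let $\mathcal V(Y)$ be the distance from $e(Y)$ to the cube $[-\bar a-\eta^{26},\bar a+\eta^{26}]^n$. For $Y\in\mathcal M$ with $|Y-X|\le10\eta^{38}$ we have $\|e(Y)-e^0\|_\star\le\eta^{36}$. Since $\|e^0\|_\infty\le\bar a$, at most $\eta^{20}K$ coordinates then lie outside the cube. In particular $\mathcal V(X)\le\eta^{38}\sqrt K$.

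Let $X_1$ minimize $\mathcal V(Y)+\sqrt K|Y-X|/10$ over $\mathcal M$. Then $|X_1-X|\le10\eta^{38}$, so $X_1$ has rank $r$. Suppose $\mathcal V(X_1)>0$. The gradient of $\mathcal V$ at $X_1$ is $\mathcal A^*y$, for a unit vector $y$ with at most $\eta^{20}K$ nonzero entries. By minimality, its component tangent to $\mathcal M$ has norm at most $\sqrt K/10$.

By (G3), some unit $B\in T_X$ has $\langle y,\mathcal G(B)\rangle\ge\sqrt K/4$. Let $P_1$ project on the range of $X_1$. The normal component $P_1^\perp BP_1^\perp$ has rank at most $2r$ and norm at most $2\|P_1^\perp P\|\le2\sqrt r|X_1-X|$. By (U) and (8), the tangent component of $\mathcal A^*y$ has norm at least $\sqrt K/5$. This is a contradiction, so $\mathcal V(X_1)=0$.

At $sX_1$ the objective is therefore at most $s^2(\bar a+\eta^{26})^2/2$. On the shell, uniform weights on $\lceil\delta d\rceil$ of the large entries give at least $s^2(\bar a+\eta^{25})^2/2-\delta$. Since $s^2\ge\eta$, the gap exceeds $\delta$.

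*Case II.* By linear programming duality, the objective is $s^2\Gamma(e(Y))/(\alpha n)$, where

$$\Gamma(e)=\min_{\theta\ge0}\Big\{\alpha n\theta+\sum_i(e_i^2/2-\theta)_+\Big\}.$$

Put $v_i=v(x_i)$, $\kappa=\gamma/(1-\gamma)\le C$ and $\Gamma_0=\frac12\sum v_i(e^0_i)^2$. Then $\zeta_i=\kappa v_ie^0_i$ and $|e^0|^2\le2n/\eta$. Taking $\theta=\bar a^2/2$ and using (8) and Lemma 1 gives

$$\Gamma(e(X))\le\Gamma_0+\eta^{36}K .$$

For $e=e(Y)$ on the shell, the optimal $\theta$ is at most $|e|^2/(2\alpha n)\le\eta^{-2}$. For $v\in[0,1]$ we have $z_+\ge vz+\min\{v,1-v\}|z|$. On $S_0$ we have $\kappa\min\{v_i,1-v_i\}\ge\eta^2/\bar a$. Hence

$$\kappa\Gamma(e)\ge\kappa\Gamma_0+\langle\zeta,\Delta\rangle-\kappa\theta n^{2/3}+\frac{\eta^2}{\bar a}\sum_{i\in S_0}|e_i^2/2-\theta| .$$

All but $36\eta^{28}K$ indices in $S_0$ have $|\Delta_i|\le1/2$. For these, $|e_i^2/2-\theta|\ge\frac{\bar a}4|\Delta_i-te^0_i|$ with $t=\sqrt{2\theta}/\bar a-1$. Now (9) and (10) give $\kappa(\Gamma(e)-\Gamma_0)\ge\eta^{24}K/9$. The gap in the objective is at least $\eta^{27}$. □

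**Proof of Theorems 1 and 3.** By rotation invariance, we may conjugate $M$ by a uniformly random orthogonal matrix. Take $\mathcal G$, a standard Gaussian $b$, and $M$ independent, and set

$$\mathcal A(B)=\mathcal G(B)+\langle M,B\rangle\,(b-\mathcal G(M)).$$

Given $M$, this operator satisfies Assumption 1, and $\mathcal A(M)=b$. Both $\mathcal A$ and $\mathcal G$ satisfy (U), except with probability $2e^{-K}$.

By Lemma 5 and Proposition 1, except with probability $e^{-\lambda^2K/5}$, the pair $(\mathcal G,b)$ is within Euclidean distance $\lambda\sqrt K$ of a pair $(\tilde{\mathcal G},\tilde b)$ that has the family of good points in Lemma 5. Choose this pair and family independently of $M$.

For a fixed member $X=P/\sqrt r$, concentration on the sphere applied to the eigenvectors of $M$ gives $\mathbb P(|PM|>\lambda)\le2re^{-c\lambda^2d}$. By Markov's inequality, except with twice this probability, at least half of the members have $|PM|\le\lambda$. For these members and $B\in T_X$,

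$$\|(\mathcal A-\tilde{\mathcal G})(B)\|_\star\le(\lambda+2\sqrt2\lambda/\eta)|B|,\qquad e(X)-e^0=(\mathcal A-\tilde{\mathcal G})(X)+\lambda\zeta+(\tilde b-b)/s .$$

So (8) holds and Lemma 6 applies. If $|Y-X|\le2\ell$, then

$$|sY-M|^2\ge1+s^2(1-2\ell)^2-2s(\lambda+2\ell)>1,$$

which is item 1 of Definition 1.

The traps are disjoint by separation, and there are at least $e^{(\Sigma-\sqrt\eta)p}$ of them. This exceeds $2^{(1/2-\varepsilon)dr}$ in Case I. It exceeds $e^{dr/25}$ in Case II, since $\frac12\log2-0.3>0.046$. The total failure probability is at most $e^{-\delta d}$ for $\delta\le\eta^{90}$. Finally, the quadratic penalty satisfies $\Omega(\mathbf 1_I/|I|)\le\mu/(2|I|)$. □

## B Proof of Theorem 2

The notation of Section 4 and Appendix A is not used here. Put $T=(r\log n)^2$ and assume $\mu,n\ge dT^{80}$. Fix an orthogonal projector $Q$ of rank $r$ with $QM=M$. Call a vector in $\mathbb R^n$ *sparse* if it has at most $d/T$ nonzero entries.

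Most residuals concentrate uniformly. The difficulty is that a few large ones could block every direction of descent. Lemma 8 is what excludes this.

### B.1 Uniform Estimates

For $a\in\mathbb R$ let $\psi(x)=x(x^2-a)_+/(3T^2+a_-)$, where $a_-=\max\{-a,0\}$. Let $\psi_0$ be $\psi$ with its argument clipped to $[-T,T]$, and put $\kappa=n\mathbb E\psi_0'(N)$. Then $0\le\psi_0'\le1$ and $n\mathbb E\psi_0(N)^2\le n\mathbb E[N\psi_0(N)]=\kappa$.

Only $a\le T^2$ matters, so the $\psi_0$ form a Lipschitz family in the bounded parameter $a/(3T^2+a_-)$. Let $\varphi$ be the least majorant of $\psi_0'$ that is $n^{10}$-Lipschitz jointly in $x$ and this parameter. Then $0\le\varphi\le1$, $\varphi(x)=0$ for $|x|>T+1$, and $n\mathbb E\varphi(N)\le\kappa+1$.

**Lemma 7.** *With probability at least $1-1/(2n)$, the following hold.*

1. *$\|\mathcal A(QBQ)\|_\infty\le T|B|$ for all $B$, and $|\mathcal A(B)|^2\ge n|B|^2/2$ if $\operatorname{rank}B\le2r$.*
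2. *For each sparse unit $y$, the matrix $\mathcal A^*y$ has operator norm at most $1.5\sqrt d$ and at least $c_1d$ eigenvalues below $-1.3\sqrt d$, where $c_1>0$ is absolute. Also $|Q^\perp(\mathcal A^*y)u|\ge0.3\sqrt d$ for all unit $u$ with $|Q^\perp u|\le0.1$.*
3. *For all $a$ and all unit $E,E',V$ of rank at most $2r$, with images $x,x',v$ under $\mathcal A$,*

$$\|\mathcal A^*(\psi_0(x)-\psi_0(x'))-\kappa(E-E')\|\le T^3\big(\sqrt{\kappa d}\,|E-E'|+d\big). \tag{11}$$

*In addition, $\sum\varphi(x_i)v_i^2$ and $|\psi_0(x)|^2$ are within $T^3(\sqrt{\kappa d}+d)$ of their means.*

*Proof.* Item 1 follows from a Gaussian tail bound for $|QA_iQ|$ and Proposition 2.

For item 2, first fix $y$. The spectrum of $\mathcal A^*y/\sqrt d$ follows the semicircle law with edges $\pm\sqrt2$. The least singular value of its $Q^\perp\times Q$ block tends to $1/\sqrt2$. Eigenvalues and singular values are Lipschitz functions of the matrix, so the claims hold with room to spare, except with probability $e^{-cd}$. An $n^{-3}$-net of the sparse unit vectors has size $e^{C(d/T)\log n}=e^{o(d)}$. To pass from a net to all points, here and below, use $\|\mathcal A\|\le n$, which fails with probability at most $e^{-n}$.

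For item 3, Gaussian integration by parts shows that $\sum(\psi_0(x_i)-\psi_0(x_i'))v_i$ has mean $\kappa\langle E-E',V\rangle$. The Hermite expansion and $1-\rho^k\le k(1-\rho)$ give

$$n\mathbb E(\psi_0(x_i)-\psi_0(x_i'))^2\le n\mathbb E[\psi_0'(N)^2]\,|E-E'|^2\le\kappa|E-E'|^2 .$$

Split according to whether $|v_i|\le T$. Each summand $Y$ then satisfies

$$n\mathbb E|Y|^k\le k!\,(CT^2)^k(\kappa|E-E'|^2+1),\qquad k\ge2 .$$

The other two sums satisfy the same bound with $\kappa+1$ as the last factor. Apply Bernstein's inequality on an $n^{-20}$-net of all the parameters, which has size $e^{Cdr\log n}$. Taking $V$ of rank one gives the operator norm in (11). □

Let $Q_u$ be the projector on the orthogonal complement of $\operatorname{range}Q+\mathbb Ru$.

**Lemma 8.** *There is an absolute $c_2>0$ such that the following holds with probability at least $1-e^{-d}$. Let $\bar E=Q\bar EQ$ be a unit matrix, $a\in\mathbb R$ and $|I|\le d/T$. Suppose that $f=\psi_0(\mathcal A(\bar E))$ has $|f_{I^c}|\ge1$. Then for all orthonormal $y,y'\in\mathbb R^I+\mathbb Rf$ and all unit $u$ with $|Q^\perp u|\ge0.1$,*

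$$|Q_u(\mathcal A^*y)u|+|Q_u(\mathcal A^*y')u|\ge c_2\sqrt d .$$

*Proof.* Condition on the blocks $QA_iQ$. They determine the set of eligible pairs $(y,y')$, and they are independent of the $Q^\perp A_i$. The eligible pairs have an $n^{-3}$-net of size $\exp(C(r^2+d/T)\log n)\le e^d$.

Fix a pair. The matrices $Q^\perp\mathcal A^*y$ and $Q^\perp\mathcal A^*y'$ have operator norm at most $C\sqrt d$, except with probability $e^{-3d}$. On this event the two vectors in the statement are $C\sqrt d$-Lipschitz functions of $u$. For fixed $u$ they are independent $N(0,\mathrm{Id}/2)$ vectors in dimension $d-r-1$. So both have norm at most $C\vartheta\sqrt d$ with probability at most $(C'\vartheta)^{2(d-r-1)}$.

A $\vartheta$-net for $u$ has size at most $(3/\vartheta)^d$. Take $\vartheta$ to be a small absolute constant and apply the union bound. □

### B.2 Excluding Spurious Points

Work on the events of Lemmas 7 and 8. Suppose that $U$ is critical, that $E=UU^\top-M\ne0$, and that $U$ has no direction of strict second-order decrease. Duality gives

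$$\Phi_\mu(U)=\frac\mu{2n}+\min_\theta\Big\{\theta+\frac1{2\mu}\sum_i(R_i^2/2-\theta)_+^2\Big\},$$

with optimal weights $y_i=(R_i^2/2-\theta)_+/\mu$. Put $x=\mathcal A(E)/|E|$ and $a=2\theta/|E|^2$. Let $I=\{i:|x_i|\ge T\}$. By Lemma 7(2), any set of at most $d/T$ entries of $x$ has squared norm at most $5rd$. Hence $|I|\le d/T$.

**Step 1: $\kappa$ is large.** Criticality in the direction $U$ gives $\sum y_iR_i(R_i+\mathcal A(M)_i)=0$. By Cauchy–Schwarz, $\sum y_iR_i^2\le T^2$. The weights increase with $R_i^2$, so $|R|^2/n\le T^2$ and $|E|^2\le2T^2$. Therefore

$$\sum_i(x_i^2-a)_+=2\mu/|E|^2\ge\mu/T^2 .$$

If $a\le1$, then $\kappa\ge cn/T^2$ by its definition. If $a>1$, the indices outside $I$ give $\langle\psi_0(x),x\rangle\ge\mu/(4T^4)$. Applying (11) to the pair $\pm E/|E|$ then gives $\kappa\ge\mu/T^5$. In both cases

$$\epsilon:=2T^3\sqrt{d/\kappa}\le T^{-30}.$$

**Step 2: optimality conditions.** Freezing $\theta$ gives a majorant of $\Phi_\mu$ that touches it at $U$. So $U$ satisfies the first- and second-order necessary conditions for this majorant. Rescale $U$ and $M$ so that $|E|=1$. Up to a positive factor, the majorant is then a separable loss with derivative $\psi$.

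Write $z=\psi(x)=\psi_0(x)+z^1$. The vector $z^1$ is supported on $I$ and has the signs of $x$. By (11),

$$W:=\mathcal A^*z/\kappa=E+N_0+N_1,\qquad\|N_0\|\le\epsilon,\quad N_1=\mathcal A^*z^1/\kappa,\qquad WU=0 .$$

Let $X=UU^\top$, let $\sigma$ be its $r$-th eigenvalue, and choose unit singular vectors with $Uw=\sqrt\sigma\,u$. The direction $hw^\top$ changes $X$ to first order by $V=\sqrt\sigma(uh^\top+hu^\top)$. If $h\perp A_iu$ for all $i\in I$, the second-order condition and Lemma 7(3) give

$$(1+\epsilon)|V|^2+2T^2\langle V,E\rangle^2+2h^\top Wh\ge0. \tag{12}$$

If $\sigma=0$, then $V=0$ for every $h$, so $W\succeq0$. This contradicts $0<\langle W,E\rangle=-\langle W,M\rangle$. Thus $\sigma>0$ and $Wu=0$.

**Step 3: $N_1$ is small.** Suppose $N_1\neq0$. By Lemma 7(2) and a dimension count, there is a unit $h$ with $h^\top N_1h\le-\frac{13}{15}\|N_1\|$ that is orthogonal to the ranges of $U$ and $Q$ and to all $A_iu$, $i\in I$. So (12) gives

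$$\|N_1\|\le1.2(\sigma+\epsilon), \tag{13}$$

which also holds if $N_1=0$.

Put $\varrho=|Q^\perp X|$. By Lemma 7(1) and the signs of $z^1$, we have $\langle N_1,E-QEQ\rangle\ge0$. Pair $W$ with

$$Q^\perp X+XQ^\perp=(E-QEQ)+Q^\perp XQ^\perp .$$

The result is zero, because $WX=0$. Hence

$$2\varrho^2\le2\sqrt r\,\epsilon\varrho+\|N_1\|\operatorname{tr}(Q^\perp X).$$

Now $\sigma\operatorname{tr}(Q^\perp X)\le\varrho^2$ and $\operatorname{tr}(Q^\perp X)\le\sqrt r\varrho$. With (13), these give $\varrho\le4\sqrt r\epsilon$. In particular $|E-QEQ|\le6\sqrt r\epsilon$.

If $|Q^\perp u|\ge0.1$, then $\sigma\le10\varrho$, and (13) gives $\|N_1\|\le50\sqrt r\epsilon$. Otherwise, Lemma 7(2) and $Wu=0$ give $\|N_1\|/5\le|Q^\perp N_1u|\le\varrho+\epsilon$. In both cases

$$\|W-E\|\le T\epsilon,\qquad|z^1|\le\kappa\|N_1\|/\sqrt d\le2T^4\sqrt\kappa. \tag{14}$$

**Step 4: a candidate direction.** Let $P$ project on the range of $U$. Since $WP=0$, we have $\|EP\|\le T\epsilon$, and so

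$$\|E+P^\perp MP^\perp\|\le2T\epsilon .$$

As $\|E\|\ge1/\sqrt{2r}$, the least eigenvalue of $E$ is at most $-1/\sqrt{2r}$. By Step 3, some unit $h_0\in\operatorname{range}Q$ has $h_0^\top Eh_0\le-1/(2\sqrt r)$.

The block diagonal matrix $X+P^\perp MP^\perp$ has $r$ eigenvalues at least $\sigma$ and a further one at least $1/(2\sqrt r)$. It is within $2T\epsilon$ of $M$ in operator norm, and $M$ has rank at most $r$. Hence $\sigma\le2T\epsilon$.

**Step 5: the large residuals do not block it.** We claim that

$$|Q^\perp(\mathcal A^*y)u|\ge T^{-12}\sqrt d\quad\text{for every unit }y\in\mathbb R^I. \tag{15}$$

Suppose that $y$ violates (15). Then $|Q^\perp u|\ge0.1$ by Lemma 7(2). Put $\bar E=QEQ/|QEQ|$, $f=\psi_0(\mathcal A(\bar E))$ and $\bar z=f+z^1$. Since $Q_u(E-\bar E)u=0$ and $Wu=0$, (11) gives

$$|Q_u(\mathcal A^*\bar z)u|\le T^4\epsilon\sqrt{\kappa d}.$$

We next bound $f$ from below. From $1\le\kappa\le n\mathbb P(N^2>a)$ we get $a\le2\log n$. Given $N^2>a$, with probability at least $1/2$ we have $|N|\ge\sqrt{a_+}+1/T$, and then $|\psi_0(N)|\ge T^{-5}/3$. Thus $n\mathbb E\psi_0(N)^2\ge\kappa T^{-10}/18$. Lemma 7(3), the bound $|f_i|\le T$ and (14) now give

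$$|f_{I^c}|\ge T^{-6}\sqrt\kappa,\qquad|\bar z|\le T^5\sqrt\kappa .$$

Let $y'$ be the normalized component of $\bar z$ orthogonal to $y$. Then

$$|Q_u(\mathcal A^*y')u|\le T^6(T^4\epsilon+T^{-7})\sqrt d\le2\sqrt d/T .$$

The pair $y,y'$ contradicts Lemma 8. This proves (15).

By Lemma 7(2), the vector $(h_0^\top A_iu)_{i\in I}$ has norm at most $1.5\sqrt d$. By (15), we can add to $h_0$ a vector in the range of $Q^\perp$ so that the sum $h$ is orthogonal to all $A_iu$, $i\in I$, and $|h|\le2T^{12}$. For this $h$, the left side of (12) is at most

$$\big(12T^2\sigma+2\|W-QEQ\|\big)|h|^2-\frac1{\sqrt r}\le CT^{27}\epsilon-\frac1{\sqrt r}<0 .$$

This contradiction proves Theorem 2. □

## C Auxiliary Propositions

**Proposition 1** (Gaussian concentration; Ledoux (2001)). *Let $G$ be a standard Gaussian vector. A 1-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For measurable $A$, $\mathbb P(G\in A)\,\mathbb P(\operatorname{dist}(G,A)\ge t)\le e^{-t^2/4}$.*

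**Proposition 2** (Vershynin (2018); Candès & Plan (2011)). *For a standard Gaussian $k\times m$ matrix with $k\ge m$, each of the bounds $s_{\min}\ge\sqrt k-\sqrt m-t$ and $s_{\max}\le\sqrt k+\sqrt m+t$ fails with probability at most $e^{-t^2/2}$. The unit matrices of rank at most $2r$ have a $\vartheta$-net of size $(C/\vartheta)^{Cdr}$. If $n\ge Cdr$, then $|\mathcal A(B)|^2\ge n|B|^2/2$ for all symmetric $B$ of rank at most $2r$, except with probability $2e^{-cn}$.*

**Proposition 3.** *Property (U) holds with probability at least $1-e^{-K}$.*

*Proof.* Fix $I$ with $|I|=\lfloor2K\rfloor$. By Chevet's inequality (Vershynin (2018)), the supremum of $|\mathcal G(B)_I|$ over unit $B$ of rank at most $2r$ has mean at most $C(\sqrt K+\sqrt{dr})$. It is a 1-Lipschitz function of $\mathcal G$. Proposition 1 and a union bound over $I$ bound it by $C\sqrt{K\log(en/K)}\le\sqrt K/\eta$. □

**Proposition 4.** *For independent uniform $X,X'\in\mathcal X$, $\ \mathbb E\prod_j(1-\rho_j)^{-(d-2r)/2}\le(Cd)^{r^2}$.*

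*Proof.* The product $\prod_j(1-\rho_j)$ has Wilks' distribution. That is, it is distributed as a product of independent $\mathrm{Beta}(\frac{d-r-j+1}2,\frac r2)$ variables, $1\le j\le r$ (Muirhead (1982)). In terms of Euler's gamma function, the expectation equals

$$\prod_{j=1}^r\frac{\Gamma(\frac{r-j+1}2)\,\Gamma(\frac{d-j+1}2)}{\Gamma(\frac{2r-j+1}2)\,\Gamma(\frac{d-r-j+1}2)}\le(Cd)^{r^2}.\qquad\square$$
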